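# The Delay Threshold of Lock-Free Doubly Stochastic Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the lock-free version of the random parallel stochastic algorithm (RAPSA), in which each processor updates a random block of the variable using random training examples. When two processors work on the same block, a coin decides whose result is kept. This rule has been claimed to preserve convergence whenever delays are bounded. We show that the claim fails if the duration of a computation can depend on its data, and we determine what holds instead.

Let $B$ be the number of blocks, $\Delta$ the delay bound and $\kappa$ the condition number. The outcome is governed by an explicit number $\varepsilon\approx\tanh(\Delta/4B)$. If $\kappa<\varepsilon^{-2}$, then under every scheduler the iterates approach a neighborhood of the optimum, whose worst-case size we find asymptotically exactly. If $\kappa>\varepsilon^{-2}+1$, they diverge almost surely on a quadratic problem with two examples that share a minimizer. The largest tolerable delay is therefore about $4B/\sqrt\kappa$, and asymptotically no nonincreasing stepsize sequence, however large or small, tolerates more.

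## 1. Introduction

Fitting a model to $N$ training examples with convex losses $f_n:\mathbb R^p\to\mathbb R$ amounts to computing

$$
x^*:=\arg\min_x F(x),\qquad F(x):=\frac1N\sum_{n=1}^N f_n(x). \tag{1}
$$

For problems in which both $N$ and $p$ are large, Mokhtari, Koppel and Ribeiro (2016) introduced RAPSA. It splits $x$ into $B$ blocks, and each processor repeatedly takes a stochastic gradient step on one random block. In the lock-free version the processors do not wait for one another. If two of them work on the same block, one result is chosen at random and the other is lost. Mokhtari et al. state that these conflicts are harmless, and that diminishing stepsizes lead to $x^*$ for any finite delay bound $\Delta$.

However, a long computation is more likely to meet a conflict than a short one. Durations often depend on the data, for instance through the number of nonzero features that an example has in a block. The overwrite rule then reweights the training set, and it does so differently in each block. The mean update need no longer be the gradient of any function. Unlike staleness, this effect does not fade as the stepsize decreases.

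Analyses of asynchronous methods usually exclude this situation. Niu et al. (2011) require atomic additions, so that no update is lost, and Lian et al. (2015) impose independence assumptions. Dependence between delays and random draws is treated by Mania et al. (2017), Leblond et al. (2018) and Sun et al. (2017). Alistarh et al. (2018) and Cheung et al. (2018) prove lower bounds for adversarial schedulers. In these models every update is eventually applied, and a smaller stepsize restores convergence. Leblond et al. observe in experiments that accuracy stalls without atomic writes.

The closest examples of divergence come from outside asynchronous computing. Razaviyayn et al. (2019) show that Gauss–Seidel can diverge when equations are tied to variables, and that drawing the two independently repairs it. Beznosikov et al. (2023) show divergence when each loss contributes only its largest partial derivative. In both cases the example determines the coordinate. Ajalloeian and Stich (2020) give general guarantees for gradients with a prescribed bias. In our setting the draws are independent, very few updates may be lost, and the possible bias has to be derived from the protocol.

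We find the resulting limit on RAPSA, including its constant. Define

$$
w:=\Big(1-\frac1{2B}\Big)^{\Delta},\qquad 
\varepsilon:=\frac{1-w}{1+w},\qquad 
\eta:=\frac{1-w}{2\sqrt w}=\frac{\varepsilon}{\sqrt{1-\varepsilon^2}} . \tag{2}
$$

After describing the algorithm (Section 2), we prove that with one example per update it is stable under every scheduler if $\kappa<\varepsilon^{-2}$, and we bound its limiting error (Section 3). We then construct problems that match both conclusions (Section 4). In one further example $F(x)=\|x\|^2/2$, only an $O(1/\sqrt B)$ fraction of the updates is lost, and the iterates still diverge.

The passage from the algorithm to its mean field follows the ODE method of stochastic approximation (Kushner and Yin, 2003). The new ingredients are the description of the weights that a scheduler can induce, a sharp descent inequality for those weights, and the matching examples.

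## 2. Lock-Free RAPSA with Random Overwrites

Write $x=[x_1;\dots;x_B]$ with $B\ge2$, and let $\nabla_b$ denote the gradient with respect to block $b$. A mini-batch is an element $\Theta$ of $\mathcal T:=\{1,\dots,N\}^L$, and $f(x,\Theta)$ is the average of its $L$ losses. The symbol $\mathbb E_\Theta$ denotes the uniform average over $\mathcal T$.

> **Algorithm 1 (Lock-free RAPSA).** At each tick $t=0,1,2,\dots$:
>
> 1. A free processor starts job $t$. It reads $x^t$ and draws a block $b_t$, a mini-batch $\Theta_t$ and a fair coin, uniformly and independently of each other and of the past.
> 2. If an earlier job is still running on block $b_t$, the coin decides which of the two jobs is discarded.
> 3. A scheduler selects some of the running jobs, possibly including job $t$. Each selected job $j$ ends by writing
> $$x_{b_j}\leftarrow x_{b_j}-\gamma^t\,\nabla_{b_j}f(x^j,\Theta_j).$$
> The resulting vector is $x^{t+1}$.

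The scheduler may use everything that has happened so far, but not future draws. Most of our examples need no adversary. They have *fixed durations*, meaning that job $j$, unless discarded, is written at tick $j+\tau(b_j,\Theta_j)$ for a fixed function $\tau$.

After step 2, at most one job is running on each block. Consequently, the block of a written job does not change between its read and its write.

**Remark 1.** Algorithm 1 makes Algorithm 4 of Mokhtari et al. (2016) precise in two ways. First, we count started jobs instead of finished ones, as in Mania et al. (2017). With $I$ processors the two counts differ by at most $I$. Second, we settle a conflict as soon as it arises and stop the loser, so three jobs never compete. Proposition 2 covers other ways of deciding which conflicting jobs to discard.

## 3. Convergence Analysis

We use the following conditions.

**Assumption 1.** Each $f_n$ is convex with an $M$-Lipschitz gradient, and $F$ is $m$-strongly convex.

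**Assumption 2.** There is an integer $\Delta\ge1$ such that every job $j$ is written or discarded by tick $j+\Delta$.

**Assumption 3.** The stepsizes are positive and nonincreasing, with $\sum_t\gamma^t=\infty$, $\sum_t(\gamma^t)^2<\infty$ and $\gamma^0\le1/(8M\Delta)$.

We do not assume bounded gradients, which is incompatible with strong convexity on $\mathbb R^p$ (Nguyen et al., 2018). Set

$$
\kappa:=\frac Mm,\qquad \beta:=\sqrt{\kappa-1},\qquad 
\sigma^2:=\frac1N\sum_n\|\nabla f_n(x^*)\|^2,\qquad \Gamma^t:=\sum_{j<t}\gamma^j .
$$

Thus $\sigma=0$ means that all losses share the minimizer $x^*$.

### 3.1 Weights induced by the scheduler

Fix $0<h\le1/(16M)$. A *window* is an interval of ticks $J=[t,t')$ whose total stepsize $h_J:=\sum_{j\in J}\gamma^j$ lies in $[h,2h]$. We write $o(1)$ for a quantity that almost surely tends to zero as $t\to\infty$ with $h$ fixed, uniformly over windows starting at $t$.

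Let $\omega_j$ indicate that job $j$ is eventually written. The weight of a pair $(b,\Theta)$ in $J$ is

$$
\nu_J(b,\Theta):=\frac{B|\mathcal T|}{h_J}\sum_{j\in J}\gamma^j\,\omega_j\,\mathbf 1\{b_j=b,\ \Theta_j=\Theta\}.
$$

If no job were lost, all weights would tend to $1$. Let $\mathcal P$ be the set of functions $\nu$ such that, for all $b$ and $\Theta$,

$$
w\,d_b\le\nu(b,\Theta)\le d_b,\qquad\text{where}\quad d_b:=\frac{1+\mathbb E_\Theta\,\nu(b,\Theta)}2 . \tag{3}
$$

These constraints force $1/2\le d_b\le1$, so $\mathcal P$ is compact.

**Lemma 1.** *Under Assumptions 2 and 3, $\operatorname{dist}(\nu_J,\mathcal P)=o(1)$ for every scheduler. With fixed durations, $\nu_J=\nu^\tau+o(1)$, where*

$$
\nu^\tau(b,\Theta):=\frac{w_b(\Theta)}{2-\mathbb E_\Theta\,w_b(\Theta)},\qquad w_b(\Theta):=\Big(1-\frac1{2B}\Big)^{\tau(b,\Theta)}. \tag{4}
$$

*Proof.* See Appendix A.1.

The weights determine the motion of the iterates. Define the field $G_\nu$ blockwise by

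$$
[G_\nu(x)]_b:=\mathbb E_\Theta\big[\nu(b,\Theta)\nabla_bf(x,\Theta)\big],
$$

and let $R^t:=\|x^t-x^*\|+\max_n\|\nabla f_n(x^*)\|/M$.

**Lemma 2.** *Under Assumptions 1–3, there is a constant $C=C(M,\Delta)$ such that on every window $J=[t,t')$,*

$$
\Big\|x^{t'}-x^t+\frac{h_J}B\,G_{\nu_J}(x^t)\Big\|\le C(h^2+\gamma^t)R^t. \tag{5}
$$

*Moreover, $\|x^s-x^t\|\le2M(h_J+\Delta\gamma^t)R^t\le R^t/2$ for $t\le s\le t'$.*

*Proof.* See Appendix A.2.

A scheduler can hurt the algorithm in two ways. It can bias the examples within a block, and it can slow down the blocks that are making progress. The relation between $d_b$ and $\nu$ in (3) ties these together and yields the following inequality. Let $V(x):=\mathbb E_\Theta\|\nabla f(x,\Theta)-\nabla F(x)\|^2$.

**Proposition 1.** *For every $\nu\in\mathcal P$ and every $x$,*

$$
\nabla F(x)^TG_\nu(x)\ \ge\ \frac w2\Big(\|\nabla F(x)\|^2-\eta^2V(x)\Big). \tag{6}
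$$

*Proof.* See Appendix A.3.

### 3.2 Convergence below the threshold

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $\eta\beta<\sqrt L$. Then, for every scheduler and any number of processors, Algorithm 1 satisfies*

$$
\limsup_{t\to\infty}\ F(x^t)-F(x^*)\ \le\ \frac1{2m}\left(\frac{\eta\,\sigma}{\sqrt L-\eta\beta}\right)^2\qquad\text{a.s.} \tag{7}
$$

*If in addition $\sigma=0$, then*

$$
\limsup_{t\to\infty}\ \frac{\log\big(F(x^t)-F(x^*)\big)}{\Gamma^t}\ \le\ -\frac{mw}B\Big(1-\frac{\eta^2\beta^2}L\Big)\qquad\text{a.s.} \tag{8}
$$

*Proof.* See Appendix A.4.

For $L=1$, the condition of the theorem is $\kappa<\varepsilon^{-2}$, or equivalently

$$
\Big(1-\frac1{2B}\Big)^\Delta>\frac{\sqrt\kappa-1}{\sqrt\kappa+1}. \tag{9}
$$

When $1\ll\kappa\ll B^2$, this allows delays up to about $4B/\sqrt\kappa$. Only the constant in this guarantee depends on how conflicts are settled.

**Proposition 2.** *Replace step 2 by any rule that discards a job only if another job starts on the same block at most $\Delta$ ticks before or after it. Then Theorem 1 holds with $w$ replaced by $(1-1/B)^{2\Delta}$ throughout, including in (2).*

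*Proof.* See Appendix A.5.

Every such rule therefore tolerates delays up to about $B/\sqrt\kappa$.

## 4. Lower Bounds

The examples in Theorems 2–4 have scalar blocks, so $p=B$. We take $L=1$ unless stated otherwise.

### 4.1 A matching family of quadratics

Choose integers $1\le l<k\le B$ and put $q:=l/k$. The training examples are the subsets $S\subset\{1,\dots,k\}$ of size $l$. Define $u,\xi_S\in\mathbb R^B$ to be zero beyond coordinate $k$ and, for $b\le k$,

$$
u_b:=\frac1{\sqrt k},\qquad \xi_{S,b}:=\frac{\mathbf 1\{b\in S\}-q}{\sqrt{kq(1-q)}} .
$$

The vectors $u$ and $\xi_S$ are orthonormal, so $v_S:=(\beta u-\xi_S)/\sqrt\kappa$ is a unit vector. The losses and durations are

$$
f_S(x):=\frac M2\Big(\|x\|^2-(v_S^Tx)^2\Big)+\sigma\,\xi_S^Tx,\qquad \tau(b,S):=\Delta\,\mathbf 1\{b\in S\}. \tag{10}
$$

At most $k+1$ processors are ever busy. Define

$$
\eta_q:=\frac{(1-w)\sqrt{q(1-q)}}{1-q+qw}.
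$$

Then $\eta_{1/2}=\varepsilon$. By the arithmetic-geometric mean inequality, $\eta_q\le\eta$, with equality at $q=1/(1+w)$.

**Theorem 2.** *Let $q\kappa\ge1$. Problem (10) satisfies Assumption 1, has $x^*=0$, and has noise level $\sigma$. Under Assumption 3 the following hold almost surely.*

*(i) If $\eta_q\beta<1$, then from every starting point*

$$
\lim_{t\to\infty}F(x^t)-F(x^*)=\frac1{2m}\left(\frac{\eta_q\,\sigma}{1-\eta_q\beta}\right)^2 .
$$

*(ii) If $\eta_q\beta>1$, $\sigma=0$ and $x^0=u$, then $(\log\|x^t\|)/\Gamma^t$ tends to a positive constant. In particular, $\|x^t\|\to\infty$.*

*For $k=2$ and any $L$, there are fixed durations for which both statements hold with $\eta_q$ replaced by a number that is at least $\varepsilon/\sqrt{3L}$.*

*Proof.* See Appendix B.1.

Let $\kappa^*$ be the supremum of the condition numbers for which Algorithm 1 with $L=1$ converges on all problems with $\sigma=0$, under Assumptions 1–3 and every scheduler. Theorem 1, together with Theorem 2 for $k=2$, gives

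$$
\varepsilon^{-2}\ \le\ \kappa^*\ \le\ \varepsilon^{-2}+1\qquad\text{for all }B\ge2,\ \Delta\ge1. \tag{11}
$$

For example, $B=128$ and $\Delta=32$ give $255<\kappa^*<257$.

If $B\to\infty$ with $\Delta/B\to\delta\in(0,\infty)$, we may take $k=B$ and let $q$ approach $1/(1+w)$. This shows that $\kappa^*\to\coth^2(\delta/4)$. It also shows that (7) with $L=1$ is attained in the limit for every $\kappa\ge2$ below the threshold.

Finally, when $\Delta\le B$, the mini-batch size needed for stability has order $1+\kappa\Delta^2/B^2$.

### 4.2 Stepsizes of arbitrary size

Theorem 2 concerns diminishing stepsizes. The next result covers constant and large ones too, and needs only two processors.

**Theorem 3.** *Let $\pi:=1-(1-2/B)^\Delta$ and suppose that $\pi(\beta-2)>8$. Take the losses (10) with $k=2$, $\sigma=0$ and $x^0=u$. There is a scheduler that uses two processors and satisfies Assumption 2 such that, for every positive nonincreasing stepsize sequence, some $c>0$ satisfies*

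$$
\mathbb E\|x^t-x^*\|\ \ge\ \frac{\exp(c\,\Gamma^t)}{1+2M\gamma^0}\qquad\text{for all }t.
$$

*Proof.* See Appendix B.2.

Since $\pi\ge1-e^{-2\Delta/B}$, the hypothesis holds for all large $\kappa$ whenever $\Delta\ge aB/\sqrt\kappa$ with a fixed $a>4$. The constant in the threshold is thus the same as before.

### 4.3 A perfectly conditioned objective

The constant $M$ refers to the individual losses. It cannot be replaced by the smoothness constant of $F$. Take one example for each $z\in\{-1,1\}^B$, and let

$$
f_z(x):=\tfrac12(z^Tx)^2,\qquad \tau(b,z):=\Delta\,\mathbf 1\Big\{z_b\sum_iz_i>0\Big\}. \tag{12}
$$

Here $F(x)=\|x\|^2/2$, while $\kappa=B$. Theorem 1 gives convergence when $\varepsilon^2B<1$.

**Theorem 4.** *Let $\varepsilon^2B>3$ and $x^0=(1,\dots,1)$ in problem (12). For every $\delta>0$, if Assumption 3 holds and $\sum_t(\gamma^t)^2$ is small enough, then $\|x^t\|\to\infty$ with probability at least $1-\delta$.*

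*Proof.* See Appendix B.3.

For large $B$, a delay of $\lceil7\sqrt B\rceil$ suffices. Each job is then discarded with probability at most $\Delta/B=O(1/\sqrt B)$.

### 4.4 What causes the failure

With fixed durations, divergence requires an interaction between the block and the example. It also requires that a running job can be displaced.

**Proposition 3.** *Under Assumptions 1–3, the following hold for all $\Delta$, $\kappa$ and $L$.*

*(i) If $\tau(b,\Theta)=\tau_1(b)+\tau_2(\Theta)$, then $x^t$ converges almost surely to the minimizer of*

$$\tilde F(x):=\mathbb E_\Theta\big[(1-1/(2B))^{\tau_2(\Theta)}f(x,\Theta)\big].$$

*This minimizer is $x^*$ if $\tau_2$ is constant or $\sigma=0$.*

*(ii) If step 2 always discards the newer job, then $x^t\to x^*$ almost surely under every scheduler.*

*Proof.* See Appendix B.4.

**Remark 2.** The bias persists when gradients are bounded along the iterates, as Mokhtari et al. (2016) require. Take the two losses $\frac m2\|x\mp(\sigma/m)e_1\|^2$, with durations $0$ and $\Delta$ respectively, and $x^0=0$. Every write forms a convex combination, so the iterates stay on the segment between $\pm(\sigma/m)e_1$. By part (i) they converge to $\varepsilon(\sigma/m)e_1\neq x^*$. The asynchronous proof in that paper treats a gradient as unbiased at the time it is written, which does not follow from bounded delays.

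## 5. Conclusions

Under random overwrites, bounded delays do not guarantee convergence of RAPSA. The critical condition number lies between $\varepsilon^{-2}$ and $\varepsilon^{-2}+1$, which corresponds to a delay of about $4B/\sqrt\kappa$. Below the threshold, the worst-case limiting error is given by (7) and does not shrink with the stepsize. Above it, the iterates can diverge even on noiseless data. Larger mini-batches raise the threshold, and giving priority to the older job removes it.

For $L>1$ our bounds match only up to constants, and only when $\Delta=O(B)$. We have not analyzed memories in which a stale block value can be stored over a newer one.

## Appendix A. Proofs of the Results in Section 3

### A.1 Proof of Lemma 1

Let $\mathcal F^t$ be the history before tick $t$, and write $\langle Y\rangle:=h_J^{-1}\sum_{j\in J}\gamma^jY_j$. Call a sequence $(Y_j)$ *negligible* if $\sum_j\gamma^jY_j$ converges almost surely. In that case $\langle Y\rangle=o(1)$. We use two sufficient conditions.

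- **(a)** The $Y_j$ are uniformly bounded and $\mathcal F^{j+\Delta+1}$-measurable, and $\mathbb E[Y_j\mid\mathcal F^{j-\Delta}]=0$ for $j\ge\Delta$. Splitting the series by residues modulo $2\Delta+1$ gives martingales bounded in $L^2$.
- **(b)** The partial sums of $(Y_j)$ are uniformly bounded. This is Dirichlet's test.

Fix $b$. Let $y_j$ indicate that a job is running on $b$ just before tick $j$, and put $d:=1-\langle y\rangle/2$. Let $a_j$ indicate that job $j$ survives step 2 of tick $j$, and let $\chi_j:=\mathbf 1\{b_j=b,\Theta_j=\Theta\}$. Since

$$\mathbb E[\chi_ja_j\mid\mathcal F^j]=\frac{1-y_j/2}{B|\mathcal T|},$$

condition (a) gives

$$
B|\mathcal T|\,\langle\chi a\rangle=d+o(1). \tag{13}
$$

Let $W_j$ be the conditional expectation of $\omega_j$ given the history through step 2 of tick $j$. Each later tick displaces a running job with probability $1/(2B)$, independently of the past. Assumption 2 therefore gives $wa_j\le W_j\le a_j$. The sequence $\chi_j(\omega_j-W_j)$ is negligible by (a), so

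$$
wd-o(1)\le\nu_J(b,\Theta)\le d+o(1). \tag{14}
$$

Next, let $D_j$ indicate that an earlier job on $b$ is displaced at tick $j$. Then $\mathbb E[D_j\mid\mathcal F^j]=y_j/(2B)$, so $B\langle D\rangle=1-d+o(1)$. The sum

$$
\sum_{j<t}\big(\mathbf 1\{b_j=b\}(a_j-\omega_j)-D_j\big)
$$

equals $1$ if a job is running on $b$ before tick $t$ and will later be displaced. Otherwise it equals $0$. By (b) and (13),

$$
d-\mathbb E_\Theta\,\nu_J(b,\Theta)=1-d+o(1). \tag{15}
$$

By (14) and (15), the weights are asymptotically bounded and all their limit points satisfy (3).

With fixed durations, $W_j=a_jw_{b_j}(\Theta_j)$. Hence (14) becomes $\nu_J(b,\Theta)=d\,w_b(\Theta)+o(1)$, and solving (15) for $d$ gives (4). ∎

### A.2 Proof of Lemma 2

Assumption 1 gives $\|\nabla f(x^j,\Theta)\|\le MR^j$. Negative indices are ignored below.

We first show by induction on $t$ that $R^s\le2R^t$ for $t-\Delta\le s\le t$. Let $s$ maximize $R^s$ in this range, and suppose $s<t$. The jobs written in $[s,t)$ started in $[s-\Delta,t)$, so there are at most $2\Delta$ of them. Each has $R^j\le2R^s$, by induction if $j\le s$ and by maximality otherwise. Thus

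$$
R^s-R^t\le\|x^t-x^s\|\le4\Delta\gamma^0MR^s\le R^s/2,
$$

which proves the claim.

Now let $\bar R:=\max_{t-\Delta\le s\le t'}R^s$. At most $\Delta$ of the jobs written in $J$ started before $t$, and a job $j\in J$ uses a stepsize of at most $\gamma^j$. Hence, for $t\le s\le t'$,

$$
\|x^s-x^t\|\le M\bar R\,(\Delta\gamma^t+h_J)\le\bar R/4 .
$$

Together with the claim, this gives $\bar R\le2R^t$ and the second statement of the lemma.

By definition, $(h_J/B)G_{\nu_J}(x^t)$ is the sum over $j\in J$ of the vectors $\gamma^j\omega_j\nabla_{b_j}f(x^t,\Theta_j)$, each placed in its block. It differs from $x^t-x^{t'}$ for three reasons.

- At most $2\Delta$ jobs straddle an endpoint of $J$. They contribute at most $4\Delta M\gamma^tR^t$.
- A job uses the stepsize of the tick at which it is written. Since $\sum_{j\ge t}(\gamma^j-\gamma^{j+\Delta})\le\Delta\gamma^t$, this contributes at most $2\Delta M\gamma^tR^t$.
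- Job $j$ evaluates its gradient at $x^j$ instead of $x^t$. This contributes at most $2M^2h_J(h_J+\Delta\gamma^t)R^t$.

Adding these bounds proves (5). ∎

### A.3 Proof of Proposition 1

The argument is a variant of the mean–variance bound of Scarf (1958). Fix $b$ and put

$$X:=\nabla_bf(x,\Theta),\qquad \mu:=\mathbb E_\Theta X,\qquad \lambda:=\mathbb E_\Theta[\nu X].$$

Since $\mathbb E_\Theta\nu=2d_b-1$, we have

$$
\mathbb E_\Theta[\nu(X+\lambda)]=2d_b\lambda .
$$

By (3) we can write $\nu=d_b(1+\varepsilon\zeta)/(1+\varepsilon)$ with $|\zeta(\Theta)|\le1$. After substitution, $d_b$ cancels and we obtain

$$
\mu-(1+2\varepsilon)\lambda=-\varepsilon\,\mathbb E_\Theta[\zeta(X+\lambda)] .
$$

Jensen's inequality gives $\|\mu-(1+2\varepsilon)\lambda\|^2\le\varepsilon^2\mathbb E_\Theta\|X+\lambda\|^2$. Expanding both sides,

$$
2(1+\varepsilon)^2\mu^T\lambda\ \ge\ \|\mu\|^2-\varepsilon^2\,\mathbb E_\Theta\|X\|^2+(1+\varepsilon)(1+3\varepsilon)\|\lambda\|^2 .
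$$

Drop the last term and sum over the blocks to get

$$
2(1+\varepsilon)^2\,\nabla F(x)^TG_\nu(x)\ \ge\ (1-\varepsilon^2)\|\nabla F(x)\|^2-\varepsilon^2V(x).
$$

This is (6), because $(1-\varepsilon)/(1+\varepsilon)=w$. ∎

### A.4 Proof of Theorem 1

We use the following consequence of Lemma 2 several times.

**Lemma 3.** *Let $\mathcal N$ be a compact set of weights with $\operatorname{dist}(\nu_J,\mathcal N)=o(1)$. Let $\Phi$ be strongly convex with a Lipschitz gradient, and let $\ell>\min\Phi$. Suppose that some $c>0$ satisfies*

$$\nabla\Phi(x)^TG_\nu(x)\ge c\,(1+\|x-x^*\|^2)$$

*whenever $\nu\in\mathcal N$ and $\Phi(x)\ge\ell$. Then $\limsup_t\Phi(x^t)\le\ell$ almost surely.*

*Proof.* From some tick onward, time can be cut into consecutive windows. By (5) and smoothness, each window has a $\nu\in\mathcal N$ with

$$
\Phi(x^{t'})\le\Phi(x^t)-\frac{h_J}B\nabla\Phi(x^t)^TG_\nu(x^t)+\big(O(h^2)+o(1)\big)\big(1+\|x^t-x^*\|^2\big).
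$$

For small $h$ and large $t$, a window that starts with $\Phi\ge\ell$ therefore lowers $\Phi$ by at least $ch/(2B)$. So some later window starts below $\ell$. By Lemma 2, $\Phi$ changes by $O(h)$ during any window that starts in the bounded set $\{\Phi\le\ell+1\}$. Hence $\Phi(x^t)\le\ell+O(h)$ from then on. Let $h\to0$. ∎

Put $g:=\|\nabla F(x)\|$. Cocoercivity of each $\nabla f_n$ and the bound $\|x-x^*\|\le g/m$ give

$$
\frac1N\sum_n\|\nabla f_n(x)-\nabla f_n(x^*)\|^2\le M\,\nabla F(x)^T(x-x^*)\le\kappa g^2 .
$$

The differences on the left have mean $\nabla F(x)$, so their variance is at most $\beta^2g^2$. Minkowski's inequality and independence within the batch yield

$$\sqrt{V(x)}\le\frac{\sigma+\beta g}{\sqrt L}.$$

Let $a:=\eta\beta/\sqrt L<1$ and $g_*:=\eta\sigma/(\sqrt L-\eta\beta)$. Then $g-\eta\sqrt{V(x)}\ge(1-a)(g-g_*)$. For $g\ge g_*$ and $\nu\in\mathcal P$, Proposition 1 gives

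$$
\nabla F(x)^TG_\nu(x)\ge\frac w2(1-a)\,g\,(g-g_*).
$$

Take $\ell>F(x^*)+g_*^2/(2m)$. If $F(x)\ge\ell$, strong convexity gives

$$g\ge\sqrt{2m(\ell-F(x^*))}>g_*\qquad\text{and}\qquad g\ge m\|x-x^*\|.$$

Hence Lemma 3 applies with $\Phi=F$ and $\mathcal N=\mathcal P$, which proves (7).

If $\sigma=0$, then $(R^t)^2\le2(F(x^t)-F(x^*))/m$, and the right side of (6) is at least $mw(1-a^2)(F(x)-F(x^*))$. By (5), each window multiplies the objective error by at most

$$1-\frac{h_J\,mw(1-a^2)}B+O(h^2)+o(1).$$

Inside a window the error grows by at most a constant factor. Take logarithms, sum over windows and let $h\to0$ to obtain (8). ∎

### A.5 Proof of Proposition 2

The proofs of Lemmas 2 and 3 do not use the conflict rule. Let $\iota_j$ indicate that no other job starts on $b_j$ within $\Delta$ ticks of $j$. Then $\iota_j\le\omega_j\le1$.

With the new value of $w$, the sequences $\chi_j\iota_j-w/(B|\mathcal T|)$ and $\chi_j-1/(B|\mathcal T|)$ are negligible by (a). So all limit points of $\nu_J$ satisfy $w\le\nu\le1$, that is, $\nu=(1+\varepsilon\zeta)/(1+\varepsilon)$ with $|\zeta|\le1$. In the notation of A.3,

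$$
(1+\varepsilon)\mu^T\lambda\ge\|\mu\|^2-\varepsilon\|\mu\|\sqrt{\mathbb E_\Theta\|X\|^2}\ge\tfrac12\big(\|\mu\|^2-\varepsilon^2\mathbb E_\Theta\|X\|^2\big).
$$

Summing over blocks gives (6) with the prefactor $(1-\varepsilon)/2\ge w/2$. The proof in A.4 uses (6) only where its right side is nonnegative, so it applies unchanged. ∎

## Appendix B. Proofs of the Results in Section 4

### B.1 Proof of Theorem 2

**The instance.** The Hessian $H_S=M(\mathrm{Id}-v_Sv_S^T)$ lies between $0$ and $M\,\mathrm{Id}$. By symmetry, $\mathbb E\xi_S=0$, and $\mathbb E\xi_S\xi_S^T$ is $1/(k-1)$ times the projection onto the orthogonal complement of $u$ in $\mathbb R^k$. The average Hessian therefore has eigenvalue

- $m$ along $u$,
- $m(\kappa-1/(k-1))$ on that complement, and
- $M$ beyond coordinate $k$.

Since $\kappa\ge1/q\ge k/(k-1)$, all of these are at least $m$. Also $\nabla f_S(0)=\sigma\xi_S$, so $x^*=0$ and the noise level is $\sigma$.

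The condition $q\kappa\ge1$ says that $\beta\ge\sqrt{(1-q)/q}$. Thus $v_S$ has nonnegative entries, and the off-diagonal entries of $H_S$ are nonpositive.

**The mean field.** Put $\bar w:=1-q+qw$ and $c_0:=\bar w/(2-\bar w)$. For $b\le k$, formula (4) reads

$$
\nu^\tau(b,S)=c_0\big(1-\eta_q\sqrt k\,\xi_{S,b}\big).
$$

A direct calculation gives $\nabla f_S(su)=msu+(m\beta s+\sigma)\xi_S$. Since $\mathbb E\xi_{S,b}^2=1/k$,

$$
G_{\nu^\tau}(su)=c_0\big(m(1-\eta_q\beta)s-\eta_q\sigma\big)u. \tag{16}
$$

The field $G_{\nu^\tau}$ is affine. Let $A$ be its linear part, which equals $M\,\mathrm{Id}$ beyond coordinate $k$. On $\mathbb R^k$ the matrix $A$ commutes with all permutations, so it is symmetric. Its eigenvalue along $u$ is $c_0m(1-\eta_q\beta)$. Its eigenvalue on the complement of $u$ is $A_{11}-A_{12}$, which is positive because $A_{11}>0\ge A_{12}$.

**Part (i).** Here $A$ is positive definite, and $G_{\nu^\tau}(x)=A(x-\bar x)$ with

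$$\bar x=\frac{\eta_q\sigma}{m(1-\eta_q\beta)}\,u.$$

Lemma 3 applies to $\Phi(x)=\|x-\bar x\|^2$ and $\mathcal N=\{\nu^\tau\}$ for every $\ell>0$. Hence $x^t\to\bar x$, and $F(\bar x)-F(0)=m\|\bar x\|^2/2$.

**Part (ii).** The coordinates beyond $k$ remain zero. Since a block does not change between a read and the corresponding write, a job $j$ written to block $b\le k$ at tick $t$ leaves the value

$$
\big(1-\gamma^t[H_S]_{bb}\big)x_b^j-\gamma^t\sum_{i\ne b}[H_S]_{bi}\,x_i^j .
$$

By induction, the first $k$ coordinates stay positive. So $s^t:=u^Tx^t$ satisfies $0<s^t\le R^t=\|x^t\|\le\sqrt k\,s^t$. Lemmas 1 and 2 now give, on each window,

$$
s^{t'}=\Big(1+\frac{h_J}B\,c_0m(\eta_q\beta-1)+O(h^2)+o(1)\Big)s^t .
$$

Inside a window the norm changes by a factor in $[1/2,3/2]$. Summing logarithms and letting $h\to0$ gives

$$\frac{\log\|x^t\|}{\Gamma^t}\to\frac{c_0m(\eta_q\beta-1)}B>0 .$$

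**Mini-batches.** For $k=2$ we have $\xi_{\{2\}}=-\xi_{\{1\}}$. The average of $\xi_S$ over a batch is thus $Z\xi_{\{1\}}$, where $Z$ is the mean of $L$ independent signs. Give duration $\Delta$ to block $1$ when $Z>0$ and to block $2$ when $Z<0$, breaking ties by the first example. All other durations are zero.

The symmetry and the sign pattern are unchanged, and (16) holds with $\varepsilon\,\mathbb E|Z|$ in place of $\eta_q$. By Hölder's inequality,

$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac1{\sqrt{3L}}.\qquad∎$$

### B.2 Proof of Theorem 3

Only coordinates $1$ and $2$ are ever nonzero. Call a job *relevant* if it works on one of them. A relevant job is *slow* if $S=\{b\}$ and *fast* otherwise. A tick is *free* if no earlier job is running when it begins.

The scheduler holds a slow job that starts at a free tick. It releases the job after step 2 of the next tick at which a relevant job starts, or after $\Delta$ ticks, whichever comes first. Every other surviving job is written at once. Two processors suffice, and the scheduler never looks at $x$.

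Let $t$ be a free tick and let $t^+\le t+\Delta+1$ be the next one. All relevant jobs in $[t,t^+)$ read $x^t$. With $s^t:=u^Tx^t$, the conditional mean of $s^{t^+}-s^t$ is therefore linear in $x^t$. It is invariant under exchanging the two coordinates, so it equals $c_ts^t$ for a number $c_t$. We compute $c_t$ at $x^t=u$.

At this point, a write with stepsize $\gamma$ changes $s$ by $\gamma m(\beta-1)/2$ if it is fast, and by $-\gamma m(\beta+1)/2$ if it is slow. Job $t$ is fast with probability $1/B$ and slow with probability $1/B$.

If it is slow, a second relevant job arrives in time with probability $\pi$, and lands on the same block with conditional probability $1/2$. Hence the held job is written with probability $1-\pi/4$, and a second job is written with probability $3\pi/4$. The type of the second job is uniform and independent of its timing and survival, so its mean effect is $-\gamma m/2$ per write.

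Both of these contributions are negative and use stepsizes of at most $\gamma^t$. Therefore

$$
c_t\ge\frac{m\gamma^t}{2B}\Big[(\beta-1)-(\beta+1)\Big(1-\frac\pi4\Big)-\frac{3\pi}4\Big]=\theta\gamma^t,\qquad\theta:=\frac{m\,(\pi(\beta-2)-8)}{8B}>0 .
$$

Set $c:=\log(1+\theta\gamma^0)/((\Delta+1)\gamma^0)$. By concavity of the logarithm,

$$1+\theta\gamma^t\ge e^{c(\Delta+1)\gamma^t}\ge e^{c(\Gamma^{t^+}-\Gamma^t)}.$$

Since $\mathbb E[\,|s^{t^+}|\mid\mathcal F^t]\ge(1+\theta\gamma^t)|s^t|$, the process $|s^t|e^{-c\Gamma^t}$ is a submartingale along the free ticks. It starts at $1$.

Fix $T$, and let $\hat T$ be the first free tick not before $T$. Bounded optional stopping gives $\mathbb E|s^{\hat T}|\ge e^{c\Gamma^T}$. At most two relevant writes occur between $T$ and $\hat T$, and both were computed at a point equal to $x^T$. Thus $|s^{\hat T}|\le(1+2M\gamma^0)\|x^T\|$, and the claim follows. ∎

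### B.3 Proof of Theorem 4

The field is linear, $G_{\nu^\tau}(x)=Ax$, and $A$ commutes with all permutations. Let $u:=(1,\dots,1)/\sqrt B$ and $X:=z_1\sum_iz_i$. Then $\mathbb EX=1$, and $\mathbb E|X|\ge\sqrt{B/3}$ as in B.1.

We have $w^{\mathbf 1\{X>0\}}X=(X-\varepsilon|X|)/(1+\varepsilon)$. So the eigenvalue of $A$ along $u$ is a positive multiple of $1-\varepsilon\,\mathbb E|X|$, which is negative. Call this eigenvalue $-\lambda$. The remaining eigenvalue is $\mathbb E[\nu^\tau(1,z)(1-z_1z_2)]$, which lies in $[0,2]$.

Fix a small $h$. By Doob's inequality in case (a), and summation by parts in case (b), the largest partial sum of each negligible series in A.1 has $L^2$ norm $O\big((\sum_t(\gamma^t)^2)^{1/2}\big)$. The error $\nu_J-\nu^\tau$ is bounded by a constant times these largest partial sums.

Hence, if $\sum_t(\gamma^t)^2$ is small enough, then with probability at least $1-\delta$ Lemma 2 gives, on all windows at once,

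$$
\Big\|x^{t'}-\Big(\mathrm{Id}-\frac{h_J}BA\Big)x^t\Big\|\le\frac{\lambda h_J}{4B}\|x^t\| .
$$

We may also assume $\gamma^0\le h$, so that consecutive windows start from tick $0$.

Write $x^t=s^tu+x_\perp^t$ with $x_\perp^t\perp u$. Suppose that $\|x^t_\perp\|\le s^t$, as is the case at $t=0$. Then $\|x^t\|\le2s^t$, and so

$$
s^{t'}\ge\Big(1+\frac{\lambda h_J}{2B}\Big)s^t\ge\|x^{t'}_\perp\| .
$$

By induction, $s^t$ grows geometrically from one window to the next. Inside a window the norm falls by at most a half. ∎

### B.4 Proof of Proposition 3

**Part (i).** The weights (4) factor, so $[G_{\nu^\tau}(x)]_b=c_b\nabla_b\tilde F(x)$ with constants $c_b>0$. The function $\tilde F$ is strongly convex because $\tilde F-wF$ is convex. Lemma 3 applies with $\Phi=\tilde F$ and every $\ell>\min\tilde F$. If $\tau_2$ is constant, then $\tilde F$ is a multiple of $F$. If $\sigma=0$, every loss is minimized at $x^*$.

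**Part (ii).** In the notation of A.1, we now have $\mathbb E[\chi_j\omega_j\mid\mathcal F^j]=(1-y_j)/(B|\mathcal T|)$. So $\nu_J(b,\Theta)=d+o(1)$, where $d:=1-\langle y\rangle$ does not depend on $\Theta$.

A block is occupied only by jobs that will be written, so

$$y_s\le\sum_{j=s-\Delta}^{s-1}\omega_j\mathbf 1\{b_j=b\}.$$

Averaging over $J$ with nonincreasing stepsizes gives $1-d\le\Delta d/B+o(1)$. Thus every limiting weight is constant within each block, with a value in $[B/(B+\Delta),1]$. Lemma 3 applies with $\Phi=F$ and every $\ell>F(x^*)$. ∎
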